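# Learning Influence Functions without Knowing How Much Data Is Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn influence functions from cascades whose activations are lost at an *unknown* rate. Existing guarantees either take the retention rate as an input or incur an error that does not vanish with more data. We show that the rate can be learned from the incomplete cascades themselves, without timestamps, provided that they spread beyond the neighbors of their seeds. Under a quantitative form of this condition, every live-edge diffusion model is properly PAC learnable with no information about the rate, even when the graph is unknown. We determine the optimal accuracy exponent for estimating the rate; it has a phase transition at rate $1/2$. For independent cascades with single seeds, we give a polynomial-time algorithm that recovers the rate together with an unknown directed network. On a class of sparse graphs without short cycles, we establish PAC learnability even when every node has its own unknown retention rate and its own unknown level of external influence.

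## 1 Introduction

Epidemics, rumors and new products spread along the edges of a network. The *influence function* of such a process gives, for each set of initial adopters, the probability that each node is eventually reached [10]. It can be learned from records of past cascades [5, 14], but these records usually omit many activations.

He, Xu, Kempe and Liu [8] proved that influence functions remain PAC learnable when each activation is recorded independently with a known probability $r$, the *retention rate*. They also pointed out the weakness of this assumption. A small recorded cascade may reflect weak influence or poor recording, and estimating either seems to require knowing the other. When $r$ is known up to relative error $\eta$, their bound contains a term $4\eta^2/(1-\eta)^2$ regardless of the sample size [8, Theorem 6]. Some such term is unavoidable in the worst case: on a star seeded at its center, only the products of $r$ with the edge weights are observable.

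We show that this obstacle disappears once cascades travel a second hop. An active node with no seed among its in-neighbors must have an active in-neighbor. When none is recorded, an activation has certainly been lost. We turn this observation into an estimator that returns the *smallest* retention rate that could have produced the data. The estimator makes no parametric assumption and does not need the graph. It attains relative error $\varepsilon$ with about $\varepsilon^{-2\max\{1,(1-r)/r\}}$ cascades, and we prove that this exponent is optimal. Proper PAC learnability follows. Under further assumptions, the same estimator yields a polynomial-time algorithm for unknown directed networks with cycles.

Two features of real data defeat this argument. Some people are recorded more reliably than others, and some adopt because of influence from outside the network [13]. We show that on sparse graphs without short cycles, both can be handled at once, with neither quantity known for any node. We also show how to estimate total influence when a random set of nodes is never observed, a setting raised as future work in [8].

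Several earlier works are related. Chierichetti et al. [3] estimate a sampling probability from propagation trees in which an observed node reveals its ancestors. Sadikov et al. [16] correct cascade statistics under a tree model. Wilinski and Lokhov [17] treat hidden nodes empirically, and Feng and Chen [7] study identifiability under hidden confounders. Amin et al. [1] and Hoffmann and Caramanis [9] learn networks without reliable timestamps; as in [9], we obtain edge weights from cascades of size one and two.

Our methods draw on three other areas. Identifying a labeling rate from examples that are certainly positive is a standard idea in learning from positive and unlabeled data [2, 6]. The three-lines argument and the form of our lower-bound perturbation come from lossy population recovery, where the rate is known: see Moitra and Saks [12], De et al. [4], and Polyanskiy et al. [15], who obtained the same exponent for that problem. Our treatment of node-dependent rates is in the spirit of proxy methods for measurement error [11]. To our knowledge, no earlier work gives PAC guarantees for influence functions with unknown retention rates.

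## 2 Preliminaries

### 2.1 Models of Diffusion and Data Loss

**Diffusion Model.** Let $G=(V,E)$ be a directed graph on $n$ nodes without self-loops, and let $N(v)$ be the set of in-neighbors of $v$. A *live-edge model* is an arbitrary distribution over subgraphs of $G$. To generate a cascade, we draw a seed set $S\sim\mathcal P$ and, independently, a live subgraph. The active set $A$ consists of the nodes reachable from $S$. We write $x_v=\mathbf 1\{v\in A\}$ and $F^*_v(S)=\Pr[v\in A\mid S]$.

In the Discrete-Time Independent Cascade (DIC) model, each edge $(u,v)$ is live independently with probability $w_{uv}$. In the Discrete-Time Linear Threshold (DLT) model, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w_{uv}$ [10]. The Continuous-Time Independent Cascade model is also a live-edge model [8].

**Incomplete Observations.** The learner sees $S$ and, for each $v\notin S$, a bit $y_v$. If $x_v=0$, then $y_v=0$. If $x_v=1$, then $y_v=1$ independently with probability $r_v$. No activation times are observed. Until Section 5, all $r_v$ equal one unknown number $r>0$.

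**Exposure.** A node $v$ is *singly exposed* in a cascade if it is active, $N(v)\cup\{v\}$ contains no seed, and exactly one node of $N(v)$ is active. The *exposure* of an instance is $\max_v\Pr[v\text{ is singly exposed}]$.

### 2.2 Learning Goals

Let $\|F\|^2=\frac1n\,\mathbb E_{S}\sum_{v\notin S}F_v(S)^2$. For an influence function $F$, the quantity $\|F-F^*\|^2$ equals the excess squared error used in [8, 14]. A *PAC learner* receives $M$ independent incomplete cascades and outputs $F$ such that $\|F-F^*\|^2\le\varepsilon$ with probability at least $1-\delta$. It is *proper* if $F$ belongs to the given class of models.

Throughout,
$$\alpha=\max\{1,(1-r)/r\}.$$
We treat $r$ as fixed in asymptotic notation, and $\tilde O$ hides logarithmic factors.

## 3 Proper PAC Learning under an Unknown Retention Rate

Theorems 1 and 2 contain our main results for a common retention rate. Let $\Lambda=\log(n/\delta)$ if $G$ is known, and $\Lambda=n+\log(1/\delta)$ otherwise.

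**Theorem 1.** *There is an estimator $\hat r$, given nothing about $r$ or the diffusion model, with the following property. For every live-edge model and seed distribution with exposure at least $\gamma$, it satisfies $|\hat r/r-1|\le\varepsilon$ with probability at least $1-\delta$ using*
$$\tilde O\big(\Lambda\,(\varepsilon\gamma)^{-2\alpha}\big)$$
*cascades. It runs in polynomial time when $G$ is known. On such instances, every class of live-edge models is properly PAC learnable with sample complexity*
$$\tilde O\big(\Lambda\,(\varepsilon\gamma^2)^{-\alpha}+(n+\log(1/\delta))/\varepsilon^2\big).$$

**Theorem 2.** *Fix $r<1/2$. For all sufficiently small $\varepsilon$, there are two live-edge models on one graph with $O(\log^3(1/\varepsilon))$ nodes, with the same single seed and with exposure at least $1/5$, such that:*

- *their retention rates are $(1-\varepsilon)r$ and $r$;*
- *their influence functions are at squared distance at least $\varepsilon^2/16$;*
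- *distinguishing them with probability $2/3$ requires $\Omega(\varepsilon^{-2\alpha}\log^{-4\alpha}(1/\varepsilon))$ cascades.*

Thus, for $r\ge1/2$, the rate can be estimated with the same exponent as the bias of a coin. For $r<1/2$, not knowing it has a polynomial price. On the instances of Theorem 2, squared error $\varepsilon$ requires about $\varepsilon^{-\alpha}$ cascades, whereas with a known rate, rescaled empirical frequencies need only $O(1/\varepsilon)$.

The exposure condition is mild for the models of [8], whose weights lie in $[\lambda,1-\lambda]$. Suppose that in-degrees are at most $d$, and that with probability $\varphi$ some node is at distance exactly two from $S$. Making a two-edge path to that node live, and all edges into its other in-neighbors dead, shows that the exposure is at least $\lambda^{d^2+2}\varphi/n$. In the DLT class of [8], the bound $d\le1/\lambda$ is automatic. For the DIC model, we can drop the degree bound at the cost of a quasi-polynomial dependence on $\varepsilon$.

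**Theorem 3.** *Consider a DIC model on any graph, with all edge weights at least $\lambda$. Suppose that for some node $v$, with probability at least $\gamma$, the node $v$ is active and $N(v)\cup\{v\}$ contains no seed. For $\varepsilon\le1/2$, the rate can be estimated to relative error $\varepsilon$, with probability at least $1-\delta$, from $\Lambda\cdot(\varepsilon\gamma)^{-O(\log(1/\varepsilon)/(\lambda r^2))}$ cascades.*

We now define the estimator and explain why it works. Complete proofs are in Appendix A.

**Tests.** A *test* is a possibly randomized rule that uses $S$ to select a set $N$ of non-seeds. It then computes a bit $I$ from $S$ and the observations outside $N$. The *polynomial* of the test is
$$f(z)=\mathbb E\big[I\,z^{|A\cap N|}\big].$$
It belongs to the set $\mathcal Q$ of polynomials of degree at most $n$ whose coefficients are nonnegative and sum to at most $1$. Since losses are independent,
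$$\mathbb E\big[I\,t^{\sum_{u\in N}y_u}\big]=f(1-r+rt).\tag{1}$$
Let $\hat g(t)$ be the empirical version of the left-hand side.

**The Estimator.** Given $K$ tests, set $\eta=\sqrt{2\ln(28nK/\delta)/M}$. Call $\rho\in(0,1]$ *admissible* if every test has a *fit* $\hat f\in\mathcal Q$, meaning that the real and imaginary parts of
$$\hat f(1-\rho+\rho t)-\hat g(t)$$
are at most $\eta$ in absolute value at every $7n$-th root of unity $t$. Finding a fit is a linear program. (Rounding its coefficients to precision $\eta/100$ affects only constants.) The estimate $\hat r$ is the smallest admissible element of $\{\eta,2\eta,\dots\}\cup\{1\}$.

For Theorem 1, we use the test with $N=N(v)$ and $I=y_v$, where $I=0$ if $N(v)\cup\{v\}$ contains a seed. Its polynomial has $f(0)=0$, while $f'(0)$ is $r$ times the probability that $v$ is singly exposed.

If a rate $\rho<r$ were admissible, the true cascades would themselves look like incomplete observations of larger cascades. But random loss sometimes turns one active in-neighbor into none, contradicting $f(0)=0$. The difficulty is quantitative. Equation (1) gives access to $f$ only on the disk with center $1-r$ and radius $r$. This disk contains $0$ exactly when $r\ge1/2$, which explains the phase transition.

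## 4 Efficient Proper Learning Algorithm

The learner of Theorem 1 uses empirical risk minimization, which need not be efficient. When cascades can start at single nodes, the linear programs above yield the entire network.

**Theorem 4.** *Consider a DIC model on an unknown directed graph, with unknown retention rate $r$. Assume that:*

1. *every singleton has probability at least $p$ under $\mathcal P$;*
2. *every node $u$ satisfies $\prod_v(1-w_{uv})\ge q$;*
3. *there are distinct nodes $s,u,b$ with $w_{su}w_{ub}\ge\lambda$ and $w_{sb}=0$.*

*There is an algorithm that uses $(n/(\varepsilon pq\lambda))^{O(\alpha)}\log(1/\delta)$ cascades and runs in time polynomial in that number. With probability at least $1-\delta$, it outputs a DIC model whose cascade distribution is within total variation distance $\varepsilon$ of the true one, simultaneously for all seed sets.*

The second assumption says that a seed sometimes influences nobody; it permits large degrees and supercritical cascades. The third asks for a single two-edge path without a shortcut, whose location need not be known.

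The algorithm tests all singletons and ordered pairs. The pair $(s,b)$ determines $r$. The constant terms of the fits then give the probabilities of all cascades of size one or two, and each pair of weights $w_{uv},w_{vu}$ follows from a scalar equation. The proof is in Appendix B.

## 5 Model Extensions

**Node-Dependent Rates and External Influence.** We now give each node its own unknown rate $r_v\in[r_0,1]$. We also let each node be *spontaneous*, independently, with unknown probability $\nu_v$. A spontaneous node starts active, like a seed, but is not reported as a seed, and its activation can be lost. The influence function includes these activations.

**Theorem 5.** *Let $G$ be a known graph in which every edge has a reverse edge. Suppose that the underlying undirected graph has girth at least $6$ and degrees between $k+7$ and $d$. Consider DIC models with possibly asymmetric weights in $[\lambda,1-\lambda]$, with $\nu_v\in[0,1-\lambda]$ and $r_v\in[r_0,1]$. Let $\mathcal P$ be any seed distribution under which no node has more than $k$ seeds within distance $4$.*

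*From $O(\varepsilon^{-2}\log(n/\delta))$ cascades, one can compute in polynomial time rates $\rho_u\in[r_0,1]$ such that, with probability at least $1-\delta$,*
$$|r_u/\rho_u-1|\cdot\Pr[u\in A\setminus S]\le\varepsilon\qquad\text{for all }u.$$
*The class is properly PAC learnable with sample complexity $O((n+\log(1/\delta))/\varepsilon^2)$. Here $d$, $\lambda$ and $r_0$ are treated as constants.*

The degree condition is tight up to its additive constant. If $u$ has degree at most $k$ and $S=N(u)$, only the product $r_uF^*_u(S)$ is observable. The theorem also covers $S=\emptyset$, where no source of a cascade is ever reported.

With external influence, an active node need not have an active neighbor, so we use a different property. If all neighbors of a node $b$ are truly inactive, then $b$ is independent of the rest of the network. This gives a system of equations in the rates of all neighbors of $b$. To separate the unknowns, we show that two further neighbors of a node $v$ provide a signed weight that acts exactly like the indicator that $v$ is inactive. These weights reduce the system to one equation in $r_u$.

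**Permanently Hidden Nodes.** If a leaf is never observed, its activation probability cannot be learned. The total influence $\sigma(S)=\sum_vF_v^*(S)$ can still be learned with sublinear error.

**Theorem 6.** *Consider a live-edge model on a known graph with out-degrees at most $d$, in which a uniformly random node is singly exposed with probability at least $\gamma$. Let the rates $r_v$ be drawn once, independently, from an unknown distribution on $[0,1]$ with mean $r>0$; this distribution may have an atom at $0$. For fixed $d,\gamma,r,\delta$, one can compute from $n^3$ cascades a function $\hat\sigma$ such that, with probability at least $1-\delta$,*
$$\mathbb E_S|\hat\sigma(S)-\sigma(S)|=\tilde O\big(n^{1-1/(2\alpha)}\big).$$

Both theorems are proved in Appendix C.

## 6 Conclusion and Future Work

Incomplete cascades that travel at least two hops reveal how incomplete they are. We used this fact to learn influence functions without knowing the retention rate, and found the optimal exponent for estimating that rate. We then extended learnability to node-dependent rates and external influence.

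Several questions remain. Our lower bound uses correlated live edges, so the DIC model may admit a better exponent. We do not know whether Theorem 3 can be made polynomial in $1/\varepsilon$. The constants in Theorem 5 are exponential in a polynomial of $d$, and removing this dependence would matter in practice. We have not evaluated the estimators experimentally.

## A Proofs for Section 3

### A.1 Supporting Lemmas

Let $\mathcal G$ be the event that, for every test and every $7n$-th root of unity $t$, the real and imaginary parts of $\hat g(t)-f(1-r+rt)$ are at most $\eta$ in absolute value. By (1) and Hoeffding's inequality, $\Pr[\mathcal G]\ge1-\delta$. We assume $\mathcal G$ and $3\eta\le1$, and put
$$\Delta=2(3\eta)^{1/\alpha}.$$
Every $\rho\ge r$ is admissible, with fit $\hat f(z)=f(1-r/\rho+rz/\rho)$. Hence
$$\hat r\le r+\eta.\tag{2}$$

Let $D_r$ be the closed disk with center $1-r$ and radius $r$, and let $\zeta(z)=(1+z)/(1-z)$. The map $\zeta$ sends $D_r\setminus\{1\}$ onto the half-plane $\operatorname{Re}\zeta\ge(1-r)/r$. In particular, it sends the unit disk $D_1$ to the right half-plane.

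**Lemma 7.** *Let $\rho$ be admissible, and let $\hat f$ be a fit for a test with polynomial $f$. Put $\kappa=\min\{\rho/r,r/\rho\}$. If $\rho\le r$, then*
$$|f(x)-\hat f(1-\kappa+\kappa x)|\le\Delta\qquad\text{for all }x\in[0,1].$$
*If $\rho\ge r$, the same holds with $f$ and $\hat f$ exchanged.*

*Proof.* The polynomial $P(t)=f(1-r+rt)-\hat f(1-\rho+\rho t)$ has modulus at most $2\sqrt2\,\eta$ at the roots of unity. Each point of the unit circle is within arc length $\pi/(7n)$ of a root, and Bernstein's inequality gives $|P'|\le n\max|P|$ on the circle. As $\pi/7<1/2$, we obtain $|P|\le6\eta$ on $D_1$.

Let $h$ be the difference in the statement. Then $|h|\le2$ on $D_1$, and $|h|\le6\eta$ on $D_{\max\{r,\rho\}}\supseteq D_r$. This proves the claim for $x\in D_r$, and so for all $x$ if $r\ge1/2$.

Otherwise, $0\le x<1-2r$, so $1\le\zeta(x)\le\alpha$. Hadamard's three-lines theorem for $h\circ\zeta^{-1}$ on the strip $0\le\operatorname{Re}\zeta\le\alpha$ gives $|h(x)|\le2(3\eta)^{\zeta(x)/\alpha}\le\Delta$. ∎

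By Hölder's inequality, every $\hat f\in\mathcal Q$ satisfies
$$\hat f(a^\theta)\le\hat f(a)^\theta\qquad(0<a\le1,\ 0\le\theta\le1).\tag{3}$$

**Lemma 8.** *Suppose that some test has $f'(0)>0$ and $f(0)+\Delta\le\Delta'\le1/e$. If $\kappa r$ is admissible and $\kappa<1$, then*
$$1-\kappa\le\frac{4\Delta'\ln(1/\Delta')}{f'(0)}.$$

*Proof.* Let $a=1-\kappa$, $\ell=\ln(1/\Delta')$ and $x=a/\ell$. Lemma 7 at $0$ gives $\hat f(a)\le\Delta'$. Since $\kappa\le-\ln a$, we have $a+\kappa x\le ae^{\kappa/\ell}\le a^{1-1/\ell}$. By (3),
$$\hat f(a+\kappa x)\le(\Delta')^{1-1/\ell}=e\Delta'.$$
Lemma 7 at $x$ now yields $f'(0)\,x\le f(x)\le e\Delta'+\Delta\le4\Delta'$. ∎

The next lemma converts estimated rates into influence functions. Let $\mathcal B$ consist of the constant $1$ and the functions $S\mapsto\mathbf 1\{S\cap T\ne\emptyset\}$ for $T\subseteq V$. Conditioning on the live edges and on any spontaneous nodes shows that $F_v^*\in\operatorname{conv}\mathcal B$.

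**Lemma 9.** *Let $\mathcal F$ be a class of functions with coordinates in $\operatorname{conv}\mathcal B$. Fix $\rho_v\in[\rho_0,1]$ and put $H_v=(r_v/\rho_v)F_v^*$. From $M$ fresh cascades, one can select $\hat F\in\mathcal F$ such that, with probability at least $1-\delta$,*
$$\|\hat F-H\|^2\le\inf_{F\in\mathcal F}\|F-H\|^2+O(\beta/\rho_0),\qquad\beta=\sqrt{\frac{n+\log(1/\delta)}{M}}.$$
*In particular, if $F^*\in\mathcal F$, then $\|\hat F-F^*\|^2\le4\|H-F^*\|^2+O(\beta/\rho_0)$.*

*Proof.* Minimize, to within $\beta$, the empirical mean of
$$\frac1n\sum_{v\notin S}\big(F_v(S)^2-2F_v(S)y_v/\rho_v\big).$$
Its expectation is $\|F-H\|^2-\|H\|^2$. Consider the $2^{O(n)}$ variables $\mathbf 1\{v\notin S\}B(S)B'(S)$ and $\mathbf 1\{v\notin S\}B(S)y_v$ with $B,B'\in\mathcal B$. By Hoeffding's inequality, all their empirical means are within $O(\beta)$ of their expectations. Taking convex combinations bounds the deviation of the objective by $O(\beta/\rho_0)$, uniformly over $\mathcal F$. The last claim follows from the triangle inequality. ∎

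### A.2 Proof of Theorem 1

For $v\notin N$, consider the test with set $N$ and bit $I=y_v$, where $I=0$ if $S$ meets $N\cup\{v\}$. If $G$ is known, we use the $n$ tests with $N=N(v)$. Otherwise, we use all pairs $(v,N)$. In both cases, $\eta=O(\sqrt{\Lambda/M})$.

One of these tests has $f(0)=0$ and $f'(0)\ge r\gamma$. Lemma 8 and (2) give
$$|\hat r/r-1|\le\frac{4\Delta\ln(1/\Delta)}{r\gamma}.$$
This is at most $\varepsilon$ for the stated sample size. For known $G$, the estimator solves $O(n/\eta)$ linear programs of polynomial size.

For PAC learning, estimate $r$ to relative error $\sqrt\varepsilon/6$ and apply Lemma 9 with $\rho_v=\hat r$. Then $\|H-F^*\|^2\le\varepsilon/25$, and $O((n+\log(1/\delta))/\varepsilon^2)$ further cascades suffice. ∎

### A.3 Proof of Theorem 2

Let $\kappa=1-\varepsilon$, $\rho=\kappa r$, $L=\ln(1/\varepsilon)$ and $m=\lceil L^3\rceil$. The seed $s$ has edges to nodes $u_1,\dots,u_m$ and to $m$ leaves. Every $u_i$ has an edge to a node $v$. Model I has rate $\rho$, and Model II has rate $r$.

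The leaf edges are live independently, with probability $1/2$ in Model I and $\kappa/2$ in Model II. The observations at the leaves then have the same distribution in both models, while the influence functions are at squared distance at least $\frac{m}{2m+2}\cdot\frac{\varepsilon^2}{4}\ge\varepsilon^2/16$.

The other edges are governed by a random pair $(D,X)$. A uniformly random set of $\min\{D,m\}$ edges $(s,u_i)$ is live. All edges $(u_i,v)$ are live if $X=1$, and none is live if $X=0$. Below, subscripts denote Taylor coefficients.

**Model I.** Here $X=1$, and $D$ has generating function
$$a(z)=\frac z2+\frac{(1-\tau)z}{2(1-\tau z)},\qquad\tau=1-1/L.$$

**Model II.** Let $b(z)=a(\varepsilon+\kappa z)$. Then $b_0\le\varepsilon$, and $b_k\ge\kappa^ka_k\ge(\kappa\tau)^k/(2L)$ for $k\ge1$. With $\omega=1-2/L$ and $\ell=L-2\ln L$, define
$$\Phi(z)=\kappa b_0\exp\big(\ell-\ell\,\zeta(\omega z)\big).$$
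For $|z|<1/\omega$,
$$|\Phi(z)|\le L^{-2}\exp\big(-\ell\operatorname{Re}\zeta(\omega z)\big)\le L^{-2}.\tag{4}$$
For small $\varepsilon$, we have $\omega\le\kappa\tau$, so Cauchy's estimate gives $|\Phi_k|\le L^{-2}\omega^k\le\kappa b_k/2$ for $k\ge1$. Also, $\Phi_0=\kappa b_0$ and $\Phi(1)>0$. Hence
$$\mathbb E[z^D;X=1]=\kappa b(z)-\Phi(z),\qquad\mathbb E[z^D;X=0]=\varepsilon b(z)+\Phi(1)$$
defines a probability distribution in which $X=1$ implies $D\ge1$.

In both models, $x_v=X$, and the exposure is at least $\kappa^2/4\ge1/5$.

**Indistinguishability.** By symmetry, the pair $(y_v,\sum_iy_{u_i})$ is a sufficient statistic. Truncating $D$ at $m$ changes its distribution by $O(\tau^m)=O(e^{-L^2})$ in total variation. This is negligible for $\mathrm{poly}(1/\varepsilon)$ samples, so we ignore the truncation.

Put $o(t)=b(1-r+rt)=a(1-\rho+\rho t)$ and $\Psi(t)=\Phi(1-r+rt)$. The generating functions of $\sum_iy_{u_i}$, restricted to each value of $y_v$, are as follows.

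| | $y_v=1$ | $y_v=0$ |
|---|---|---|
| Model I | $\rho\,o$ | $(1-\rho)\,o$ |
| Model II | $\rho\,o-r\Psi$ | $(1-\rho)\,o-(1-r)\Psi+\Psi(1)$ |

Let $R=1+(1-\tau)/(\tau\rho)$. Expanding the geometric part of $a$ gives $o_j\ge R^{-j}/(4L)$ for all $j\ge0$. Let $B=\max_{|t|\le R}|\Psi(t)|$. By Parseval's identity, the $\chi^2$-divergence of Model II from Model I is
$$O\Big(\sum_j\Psi_j^2/o_j+\Psi(1)^2/o_0\Big)=O(LB^2).$$

To bound $B$, note that $rR\le r+2/L$. For $|t|\le R$, the point $\omega(1-r+rt)$ therefore lies in a disk whose real diameter is contained in $[1-2r-4/L,\,1)$. This disk lies in $D_{r+2/L}$, where $\operatorname{Re}\zeta\ge\alpha-O(1/L)$. By (4), $B=O(\varepsilon^\alpha L^{2\alpha-2})$.

The Kullback–Leibler divergence per sample is thus $O(\varepsilon^{2\alpha}L^{4\alpha})$, and Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 3

For each pair $(v,N)$ used in Appendix A.2 and each $j\le n$, add a test with set $\{v\}$. Its bit indicates that $S$ avoids $N\cup\{v\}$ and $\sum_{u\in N}y_u\ge j$. We still have $\eta=O(\sqrt{\Lambda/M})$.

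Admissibility is preserved when $\rho$ increases, by the substitution used for (2). In view of (2), it suffices to show that $(1-\varepsilon)r$ is not admissible. Suppose that it is.

Take the node $v$ of the hypothesis, and put $D=|A\cap N(v)|$. Let $\mathcal E$ be the event that $v$ is active and $S$ avoids $N(v)\cup\{v\}$. Set
$$\Delta'=(\varepsilon\gamma/32)^2,\qquad j=\lceil\lambda^{-1}\ln(2/\Delta')\rceil,\qquad k=\lceil j/r\rceil,\qquad\theta=\frac{\ln(4/3)}{\ln(1/\varepsilon)}.$$
The stated sample size ensures that $\Delta\le\Delta'/2$ and $2^{k+1}\Delta^\theta\le r\gamma/2$.

The original test for $(v,N(v))$ has $f(0)=0$, so $\hat f(\varepsilon)\le\Delta$ by Lemma 7. By (3), $\hat f(3/4)\le\Delta^\theta$. Lemma 7 at $x=1/2$ then gives $f(1/2)\le2\Delta^\theta$. Consequently,
$$\Pr[\mathcal E,\,D\le k]\le2^{k+1}\Delta^\theta/r\le\gamma/2,$$
and so $\Pr[\mathcal E,\,D>k]\ge\gamma/2$. In particular, $j\le n$.

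Now let $f_j$ be the polynomial of the added test with threshold $j$. A $\mathrm{Bin}(k,r)$ variable has median at least $\lfloor kr\rfloor\ge j$, so $f_j'(0)\ge\gamma/4$. Running the cascade without $v$, and only then revealing the edges into $v$, shows that
$$f_j(0)\le\Pr[v\notin A,\,D\ge j]\le(1-\lambda)^j\le\Delta'/2.$$
Lemma 8 gives $\varepsilon\le16\Delta'\ln(1/\Delta')/\gamma\le16\sqrt{\Delta'}/\gamma=\varepsilon/2$, a contradiction. ∎

## B Proof of Theorem 4

For distinct nodes $s,v$, write
$$\pi_s=\Pr[S=\{s\}],\qquad P_s=\Pr[A=\{s\}\mid S=\{s\}],\qquad P_{sv}=\Pr[A=\{s,v\}\mid S=\{s\}].$$
We use two kinds of tests, $n^2$ in total:

- $I=\mathbf 1\{S=\{s\}\}$ with $N=V\setminus\{s\}$, for which $f(0)=\pi_sP_s$;
- $I=\mathbf 1\{S=\{s\}\}\,y_v$ with $N=V\setminus\{s,v\}$, for which $f(0)=r\pi_sP_{sv}$.

For the nodes $s,u,b$ of the third assumption, the test $(s,b)$ has $f(0)=0$ and
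$$f'(0)\ge rp\Pr[A=\{s,u,b\}\mid S=\{s\}]\ge rp\lambda q^3.$$
By Lemma 8 and (2), $|\hat r/r-1|\le\varepsilon_1:=4\Delta\ln(1/\Delta)/(rp\lambda q^3)$.

Polynomials in $\mathcal Q$ are $n$-Lipschitz on $[0,1]$. Lemma 7 therefore shows that every fit at $\hat r$ satisfies $|\hat f(0)-f(0)|\le\Delta+n\varepsilon_1$. Moreover, $\hat g(1)$ estimates $\pi_s$ to within $\eta$ in the first kind of test. Since $\pi_s\ge p$ and $P_s\ge q$, we obtain nonnegative estimates $\hat a_{sv}$ of the ratios
$$a_{sv}=\frac{P_{sv}}{P_sP_v},$$
with error at most $\varepsilon_2:=(\Delta+n\varepsilon_1)\cdot\mathrm{poly}(1/(rpq))$.

In the DIC model,
$$P_s=\prod_x(1-w_{sx}),\qquad P_{sv}=w_{sv}\prod_{x\ne s,v}(1-w_{sx})(1-w_{vx}).$$
Let $m=(1-w_{sv})(1-w_{vs})\ge q^2$. Then $w_{sv}=a_{sv}m$, and $m$ is a root of
$$x\mapsto x-(1-a_{sv}x)_+(1-a_{vs}x)_+.$$
For any nonnegative coefficients, this function increases with slope at least $1$ and has exactly one root in $[0,1]$. On that interval, it is $1$-Lipschitz in each coefficient. The root $\hat m$ computed from the estimates thus satisfies $|\hat m-m|\le2\varepsilon_2$. Hence $\hat w_{sv}=\min\{1,\hat a_{sv}\hat m\}$ has error at most $3\varepsilon_2/q^2$.

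Coupling the two models edge by edge bounds their total variation distance by $3n^2\varepsilon_2/q^2$, for every seed set. This is at most $\varepsilon$ once $\Delta\le(\varepsilon rpq\lambda/n)^{C}$ for an absolute constant $C$, which gives the stated sample size. The algorithm solves $O(n^2/\eta)$ linear programs and $O(n^2)$ scalar equations. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

Here $C$ denotes a constant that depends only on $d,\lambda,r_0$ and may change between occurrences.

We begin with a formula for the states of nodes that have only one possibly active neighbor. For a node $c$ with a designated neighbor $v$, put $q_c=\prod_{x\in N(c)\setminus\{v\}}(1-w_{cx})$ and $\bar\nu_c=\nu_c/(1-\nu_c)$. Define
$$o_0(c)=q_c\bar\nu_c(1-w_{cv}),\qquad o_1(c)=\frac{o_0(c)+q_cw_{vc}}{1-w_{vc}},\qquad o_2(c)=\frac{q_c(\bar\nu_c+w_{vc})}{1-w_{vc}}.$$
The bounds on the parameters give
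$$o_0\le1/\lambda,\qquad o_0\le(1-\lambda)o_1,\qquad o_0+\lambda^d\le o_1\le o_2.\tag{5}$$

**Lemma 10.** *Let $U$ be a set of pairwise non-adjacent neighbors of $v$. Let $B\supseteq S$ be disjoint from $U$ and from $N(c)\setminus\{v\}$ for every $c\in U$. For $J\subseteq U$, put $m(J)=\Pr[A=B\cup J\mid S]$.*

*(a) If $v\notin B$, then $m(J)=m(\emptyset)\prod_{c\in J}o_0(c)$.*

*(b) If $v\in B$, then there are $\theta_2\ge\theta_1\ge0$, independent of $J$, such that*
$$m(J)=\theta_2\prod_{c\in J}o_2(c)-\theta_1\prod_{c\in J}o_1(c).$$

*Proof.* In case (a), a node of $J$ must be spontaneous and have no live outgoing edge, while a node of $U\setminus J$ must not be spontaneous. The other requirements are independent of these and do not depend on $J$.

In case (b), define an event $\mathcal L_c$ for each $c\in U$:

- For $c\notin J$, it says that $c$ is not spontaneous and $(v,c)$ is dead.
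- For $c\in J$, it says that $c$ is spontaneous or $(v,c)$ is live, and that all edges from $c$ to $N(c)\setminus\{v\}$ are dead.

Say that $c$ *ignites* if it is spontaneous and $(c,v)$ is live. Let $t_c=(1-\nu_c)(1-w_{vc})$. For $c\notin J$, the event $\mathcal L_c$ has probability $t_c$ and excludes ignition. For $c\in J$,
$$\Pr[\mathcal L_c]=t_co_2(c),\qquad\Pr[\mathcal L_c,\ c\text{ does not ignite}]=t_co_1(c).$$
Events for different nodes $c$ are independent.

Given all $\mathcal L_c$, the nodes of $U$ affect reachability in $B$ only through whether at least one of them ignites. Let $p_1$ and $p_0\le p_1$ be the probabilities of the remaining requirements for $A=B\cup J$ with and without ignition. They do not depend on $J$, and
$$m(J)=p_1\prod_{c\in U}\Pr[\mathcal L_c]-(p_1-p_0)\prod_{c\in U}\Pr[\mathcal L_c,\ c\text{ does not ignite}].$$
This has the claimed form. ∎

**Probes.** A *probe* $\Pi$ for $u$ consists of a neighbor $b$ of $u$ and, for every $v\in N:=N(b)$, two neighbors $c_v,c'_v$ of $v$, called *witnesses*. The witnesses must be distinct, pairwise non-adjacent, and outside $N\cup\{b\}$. Each must have only one neighbor in $N$.

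Let $Q$ be the set of neighbors of witnesses that lie outside $N$. Let $W$ consist of $Q$ and the witnesses, and put $Z=\{b\}\cup N\cup W$. Define the events
$$\mathcal E=\{S\cap Z=\emptyset\},\qquad\mathcal E_0=\mathcal E\cap\{A\cap(N\cup W)=\emptyset\},\qquad\mathcal E_u=\mathcal E\cap\{A\cap(N\cup W)=\{u\}\}.$$
For $\rho\in[r_0,1]^N$, $\mu\in[0,1]$ and $\omega\in\{0,1\}^W$, let
$$T_\omega(\rho,\mu)=\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathbf 1\{y_W=\omega\}\,(y_b-\mu)\prod_{v\in N}(1-y_v/\rho_v)\Big].$$
Take $u$ as the designated neighbor of $b$, and put $\mu^*=r_b\,o_0(b)/(1+o_0(b))$.

**Lemma 11.** *All $T_\omega$ vanish at $\rho=(r_v)_{v\in N}$ and $\mu=\mu^*$. Conversely, if $|T_\omega(\rho,\mu)|\le2\eta$ for all $\omega$, then $|1-r_u/\rho_u|\cdot\Pr[\mathcal E_u]\le C\eta$.*

*Proof.* On $\mathcal E$, averaging $(y_b-\mu)\prod_{v\in N}(1-y_v/\rho_v)$ over the losses gives
$$Y=(r_bx_b-\mu)\prod_{v\in A\cap N}(1-r_v/\rho_v).$$
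At the true rates, the product equals $\mathbf 1\{A\cap N=\emptyset\}$. Lemma 10(a), with $U=\{b\}$, then proves the first claim.

For the converse, every function $g(x_W)$ has an unbiased estimator based on $y_W$, bounded by $(2/r_0)^{|W|}\|g\|_\infty$. To construct it, replace each pair of values $(g_0,g_1)$ by $(g_0,\,g_0+(g_1-g_0)/r_v)$, one coordinate at a time. Since losses are independent, the hypothesis implies
$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,Y\,g(x_W)]\big|\le C\eta\,\|g\|_\infty.\tag{6}$$

For $v\in N$ with witnesses $c,c'$, define
$$\psi_v=\frac{(-1/o_2(c))^{x_c}\,(-1/o_1(c'))^{x_{c'}}}{\big(1-o_0(c)/o_2(c)\big)\big(1-o_0(c')/o_1(c')\big)}.$$
By (5), $|\psi_v|\le C$. Apply Lemma 10 with $U=\{c,c'\}$. In case (a), $\sum_Jm(J)\psi_v(J)=m(\emptyset)$. In case (b), this sum is zero: summing over $x_c$ cancels the first product, and summing over $x_{c'}$ cancels the second. Therefore
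$$\mathbb E[h\,\psi_v]=\mathbb E\big[h\,\mathbf 1\{v,c,c'\notin A\}\big]\tag{7}$$
whenever $h(S,A)$ does not depend on $x_c,x_{c'}$ and vanishes unless $\mathcal E$ holds and $A\cap Q=\emptyset$.

Now let
$$g_1=\mathbf 1\{A\cap Q=\emptyset\}\prod_{v\in N}\psi_v,\qquad g_2=\mathbf 1\{A\cap(Q\cup\{c_u,c_u'\})=\emptyset\}\prod_{v\in N\setminus\{u\}}\psi_v.$$
Applying (7) to one factor at a time shows that
$$\mathbb E[\mathbf 1_{\mathcal E}Yg_1]=\mathbb E[\mathbf 1_{\mathcal E_0}Y],\qquad\mathbb E[\mathbf 1_{\mathcal E}Y(g_2-g_1)]=\mathbb E[\mathbf 1_{\mathcal E_u}Y].$$
By (6) and Lemma 10(a),
$$|\mu^*-\mu|\Pr[\mathcal E_0]\le C\eta,\qquad|1-r_u/\rho_u|\cdot\big|\mathbb E[\mathbf 1_{\mathcal E_u}(r_bx_b-\mu)]\big|\le C\eta.\tag{8}$$

Given $\mathcal E$, the event $\mathcal E_0$ occurs whenever no node of $N\cup W$ is spontaneous or has a live incoming edge. Hence $\Pr[\mathcal E_u]\le\Pr[\mathcal E]\le C\Pr[\mathcal E_0]$, and the first inequality of (8) gives
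$$|\mu^*-\mu|\Pr[\mathcal E_u]\le C\eta.$$

Lemma 10(b), with $U=\{b\}$, gives $m(\{b\})\ge o_1(b)\,m(\emptyset)$. So on $\mathcal E_u$, the odds that $b$ is active are at least $o_1(b)$. By (5),
$$\mathbb E[\mathbf 1_{\mathcal E_u}(r_bx_b-\mu^*)]\ge\Pr[\mathcal E_u]/C.$$
Substituting the last two bounds into the second inequality of (8), and using $|1-r_u/\rho_u|\le1/r_0$, proves the lemma. ∎

The girth and minimum degree are needed only to find a suitable probe.

**Lemma 12.** *Every node $u$ has a probe with $\Pr[\mathcal E_u]\ge\Pr[u\in A\setminus S]/C$.*

*Proof.* Fix $S\not\ni u$, and let $\Gamma$ be the ball of radius $4$ around $u$. Call $x\in\Gamma$ an *entry* if it is a seed, is spontaneous, or has a live incoming edge from a node activated by the cascade restricted to $V\setminus\Gamma$. If $u$ is active, there is an entry. Hence some fixed $x$ is an entry with probability at least $\Pr[u\in A\mid S]/C$.

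Take a shortest path from $x$ to $u$. Let $X$ consist of its nodes other than $u$, together with $S\cap\Gamma$. Then $|X|\le k+4$.

For $v\notin X$, call a neighbor $c$ of $v$ *good* if $N(c)\cup\{c\}$ avoids $X$. Since there are no cycles of length $3$ or $4$, each element of $X$ rules out at most one neighbor of $v$. Thus $v$ has at least three good neighbors.

Choose a good neighbor $b$ of $u$. For each $v\in N(b)$, choose two good neighbors other than $b$ as witnesses. Any violation of the definition of a probe would create a cycle of length at most $5$. The resulting set $Z$ lies in $\Gamma$ and avoids $X$, so it also avoids $S$.

Consider the following three events:

- $x$ is an entry;
- the chosen path is live;
- no node of $(N\cup W)\setminus\{u\}$ is spontaneous or has a live incoming edge.

They depend on disjoint sets of random variables, and together they imply $\mathcal E_u$. The last two have probability at least $1/C$. Hence
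$$\sum_\Pi\Pr[\mathcal E_u\mid S]\ge\Pr[u\in A\mid S]/C,$$
where the sum is over the probes for $u$. There are at most $d^{2d+1}$ of them, so averaging over $S$ completes the proof. ∎

**The Algorithm.** With $M=C\eta^{-2}\log(n/\delta)$ cascades, with probability at least $1-\delta$, the empirical distribution of $(\mathbf 1_{\mathcal E},\mathbf 1_{\mathcal E}y_Z)$ is within $\eta/C$ of the true one for every probe. The empirical versions $\hat T_\omega$ are then uniformly within $\eta/2$ of $T_\omega$.

Restrict $(\rho,\mu)$ to a grid of mesh $\eta/C$. Say that a value $\rho_u$ *passes* a probe if it extends to a grid point with $|\hat T_\omega|\le\eta$ for all $\omega$. For each $u$, output any value that passes all probes for $u$. Each search is over at most $d+1$ variables, so the running time is polynomial.

The functions $T_\omega$ are $C$-Lipschitz. By the first part of Lemma 11, the grid value nearest to $r_u$ therefore passes every probe. By the second part and Lemma 12, any output satisfies
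$$|1-r_u/\rho_u|\cdot\Pr[u\in A\setminus S]\le C\eta.$$
Taking $\eta=\varepsilon/C$ proves the first claim of Theorem 5.

Finally, with $H$ as in Lemma 9,
$$\|H-F^*\|^2\le\frac1n\sum_u(1-r_u/\rho_u)^2\Pr[u\in A\setminus S]\le C\eta.$$
Lemma 9 then gives proper PAC learnability with the stated sample complexity. ∎

### C.2 Proof of Theorem 6

Use half of the cascades for a single randomized test. It picks $v$ uniformly at random and applies the test $(v,N(v))$ of Appendix A.2. Let $f$ be its polynomial when all rates equal $r$, so that $f(0)=0$ and $f'(0)\ge r\gamma$.

Let $g_{\mathbf r}(t)$ be the expectation of $\hat g(t)$ given the vector $\mathbf r$ of rates. It is affine in each $r_u$, so its mean over $\mathbf r$ is $f(1-r+rt)$. For $|t|=1$, changing one rate changes $g_{\mathbf r}(t)$ by at most $2(d+1)/n$. By the inequalities of McDiarmid and Hoeffding, the event $\mathcal G$ holds with probability at least $1-\delta/3$ for a tolerance $\eta=O(d\sqrt{\log(n/\delta)/n})$.

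Run the estimator with this tolerance. Lemma 8 and (2) use only $\mathcal G$, so
$$|\hat r/r-1|=\tilde O(n^{-1/(2\alpha)}).$$

Apply Lemma 9 to the remaining cascades, with $\rho_v=1$ and $\mathcal F=(\operatorname{conv}\mathcal B)^n$. Since $0\in\mathcal B$, this class contains $H=(r_vF_v^*)_v$. With probability at least $1-\delta/3$, we obtain $\hat H$ with $\|\hat H-H\|^2=O(1/n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_S\Big|\sum_{v\notin S}\big(\hat H_v(S)-H_v(S)\big)\Big|=O(\sqrt n).$$

For each $S$, the sum $\sum_{v\notin S}(r_v-r)F_v^*(S)$ has mean zero and variance at most $n/4$ over the rates. By Markov's inequality, its mean absolute value over $S$ is $O(\sqrt n)$ with probability at least $1-\delta/3$.

Combining the three bounds shows that
$$\hat\sigma(S)=|S|+\frac1{\hat r}\sum_{v\notin S}\hat H_v(S)$$
has the claimed error. ∎
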